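# Robust Minimization under All Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the largest of $l$ nonnegative linear costs over the integer solutions of a totally unimodular system with $n$ variables. Averaging the costs gives an $l$-approximation, and much better guarantees have been obtained only for particular constraints. We show that total unimodularity alone suffices. Every such problem has a polylogarithmic approximation in quasi-polynomial time, and an $O(n^{\delta}\log^2 2l)$-approximation in polynomial time for each fixed $\delta>0$. The same bounds hold for min-max regret, and for monotone submodular costs whose curvature is bounded away from one. The proof expresses the circuits of a regular matroid by shallow formulas of path gates and cut gates. It then rounds a Sherali–Adams relaxation of such formulas with almost no loss per gate.

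## 1. Introduction

Let $V$ be a set of $n\ge2$ elements, let $\mathcal C\subseteq 2^V$ be a nonempty family of feasible sets, and let $f_1,\dots,f_l$ be monotone submodular functions with $f_i(\emptyset)=0$. Iyer (2019) studies the first of the following problems, and his main algorithms reduce it to the second:

$$\text{Robust-SubMin: }\ \min_{X\in\mathcal C}\max_{i\le l}f_i(X),\qquad\quad \text{Robust-Min: }\ \min_{X\in\mathcal C}\max_{i\le l}c_i(X).$$

Here the $c_i$ are nonnegative modular costs. For a general constraint, the guarantee available for Robust-Min is $l$, while the hardness bounds in that paper are about $\log l$. Iyer leaves the resulting gaps open.

We remove the linear dependence on $l$ for the classical family of constraints over which linear optimization is easy. Call $\mathcal C$ *totally unimodular* (TU) if $\mathcal C=\{X: A1_X\le b\}$, where $b$ is integral and every square submatrix of $A$ has determinant $0$ or $\pm1$.

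**Theorem 1.** *For every integer $2\le\Delta\le n$, Robust-Min under TU constraints has a Las Vegas algorithm with approximation factor*
$$\rho=O\big(\Delta^{8}\log^{42}n\,\log^2(nl)\big).$$
*Its expected running time is $n^{O((\log_\Delta n)^2)}$ times a polynomial in the input size.*

The choice $\Delta=2$ gives a polylogarithmic factor in quasi-polynomial time. The choice $\Delta=\lceil n^{\delta/9}\rceil$ gives $O(n^\delta\log^2 2l)$ in polynomial time. We have not optimized the exponents.

### 1.1 Motivating Applications

**Segmentation and correspondence:** Robust co-operative cuts and matchings ask for one $s$-$t$ cut, or one assignment, that is cheap under several cost models (Iyer, 2019). Both constraints are TU. For cuts we add a zero-cost variable for the side of each vertex.

**Planning under scenarios:** Transportation, integer flows, closure problems, difference constraints and covering by intervals are all TU. The $l$ costs may describe possible futures, or the interests of different groups. Our algorithm takes only the matrix and needs no problem-specific model.

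### 1.2 Related Work

**Min-max combinatorial optimization:** Aissi, Bazgan and Vanderpooten (2009) survey the area, including the averaging bound and the approximation schemes for constant $l$. Kasperski and Zieliński (2018) approximate the path problem within $\tilde O(\sqrt n)$. Taziki and Vakilian (2026) obtain $O(\log l)$ for connectivity augmentation.

**Recursive rounding:** The closest earlier results concern problems with a dynamic program. Li, Xu and Zhang (2024) give a quasi-polynomial $O(\log n\log l)$-approximation for paths, and Makarychev, Ovsiankin and Tani (2024) treat $\ell_p$ objectives. Bamas, Li and Rohwedder (2026) handle dynamic programs with packing constraints, with a trade-off between time and quality, and they also reach bipartite matching. Rohwedder and Zenklusen (2026) give a similar trade-off for submodular orienteering. Our treatment of path gates, our concentration lemma and the idea of augmenting in rounds come from this line of work. Theorem 1 does not improve the factors for those special cases.

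**Tools:** We use the decomposition of regular matroids by Seymour (1980), the hierarchy of Sherali and Adams (1990), the random shifts of Miller, Peng and Xu (2013), and the layered graph of Ishikawa (2003).

### 1.3 Our Contributions

- **Robust-Formula:** We approximate the min-max problem for monotone formulas built from path gates and cut gates (Section 3). Gates are nested to logarithmic depth, so even a constant loss per gate would be too much. Our rounding loses a factor $1+O(1/\log n)$ per gate in expectation.
- **Robust-Min:** We show that such formulas describe the circuits of any TU matrix, and we use them to build a cheap feasible solution (Section 4).
- **Extensions:** We derive bounds for Robust-SubMin, for general integer variables and for regret (Section 5).

| Objective | Averaging | Polynomial time | Quasi-polynomial time |
|---|---|---|---|
| Robust-Min, min-max regret | $l$ | $O(n^\delta\log^2 2l)$ | $\log^{O(1)}(nl)$ |
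| Robust-SubMin | $l\,K(n,\kappa)$ | $O(n^\delta\log^2 2l)\,K(n,\kappa)$ | $\log^{O(1)}(nl)\,K(n,\kappa)$ |

*Table 1: Factors valid for all TU constraints. The last two columns are proved here.*

## 2. Preliminaries

**Curvature:** Let $K(n,\kappa)=n/(1+(1-\kappa)(n-1))$, which is at most $1/(1-\kappa)$. A function $f$ has curvature at most $\kappa$ if $f(V)-f(V\setminus j)\ge(1-\kappa)f(j)$ for all $j$. In that case (Iyer, Jegelka and Bilmes, 2013)
$$f(X)\le\sum_{j\in X}f(j)\le K(n,\kappa)f(X).\tag{1}$$

**Moves and circuits:** Consider a TU matrix with columns $a_e$. A *move* is an element $e$ with a sign, and we identify it with the vector $\pm a_e$. A *circuit* is a set of moves on a minimally dependent set of columns, one move per column, that sums to zero. We use four standard facts (Schrijver, 1986; Oxley, 2011).

- (F1) A polytope given by a TU system with integer right-hand side and integer bounds has integer vertices.
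- (F2) Every minimal dependency is a multiple of a circuit. Hence a column has coordinates in $\{0,\pm1\}$ with respect to any independent columns that span it.
- (F3) Every kernel vector is a nonnegative combination of circuits that agree with it in sign. For an integer vector the coefficients can be taken integral.
- (F4) A TU representation of a regular matroid can be computed from a binary one. Two TU representations of the same matroid have the same kernel, up to negating coordinates.

**Decomposition:** We need Seymour's theorem in the form of Dinitz and Kortsarz (2014); see also Fomin et al. (2019).

**Theorem 2.** *Given a regular matroid $M$, one can find in polynomial time a tree $T$ and matroids $M_u$ on ground sets $E_u$, for $u\in T$, with the following properties.*

- *Each piece $M_u$ is graphic, cographic, or obtained from the rank-5, ten-element matroid $R_{10}$ by deleting elements and adding parallel ones.*
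- *Non-adjacent pieces are disjoint. Adjacent pieces share nothing, one non-loop element, or three elements that form a circuit of both.*
- *$M$ is obtained by taking the corresponding 1-, 2- and 3-sums along $T$.*

**Sherali–Adams functionals:** A *$k$-junta* is a function of at most $k$ Boolean variables. Given affine constraints $L\ge0$, a level-$k$ solution is a linear functional $\mu$ on the span of the $(k+1)$-juntas such that:

- $\mu(1)=1$, and $\mu$ is nonnegative on nonnegative juntas;
- $\mu(JL)\ge0$ for every constraint $L$ and every nonnegative $k$-junta $J$.

Finding $\mu$ is a linear program, and evaluation at any feasible $0/1$ point is a solution. If a constraint bounds a sum of variables that includes $x$ by a variable $x'$, then multiplying it by $J(1-x')$ gives
$$\mu(Jxx')=\mu(Jx).\tag{2}$$

We also use *formal coins*. These are independent Bernoulli variables that are never tossed, and we extend $\mu$ by averaging over them. An *event* is a $0/1$ function of variables and coins.

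**Two probabilistic lemmas:** The first is a discrete form of the lemma of Miller, Peng and Xu.

**Lemma 3.** *Add to each of finitely many real numbers an independent integer $X\ge0$ with $\Pr[X\ge j]=(1-\varepsilon)^j$. Let $\nu$ count the results that exceed the largest result minus one. Then $\Pr[\nu>j]\le\varepsilon^j$, and hence $\mathbb E\nu\le1/(1-\varepsilon)$.*

*Proof.* View the numbers as counters. Repeatedly take a smallest running counter, stop it with probability $\varepsilon$, and otherwise add one to it. The counters stop in nondecreasing order of final value.

Consider the moment when one stops at a value $y$ and exactly $j$ remain. These are all at least $y$. If $\nu>j$, the largest final value is below $y+1$, so each of the $j$ counters stops at its next turn. This has probability $\varepsilon^j$. ∎

**Lemma 4.** *Consider a randomized recursion of depth at most $H$ in which every call has a nonnegative budget. A terminal call pays at most its budget. Any other call draws a list of subcalls, which then run independently. Suppose the sum $\Sigma$ of their budgets always satisfies $\Sigma\le B$, and $\mathbb E\Sigma$ is at most $1+1/H$ times the caller's budget. If the first budget is at most $1\le B$, then the total payment $Y$ satisfies*
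$$\Pr[Y>e^2HB(1+\lambda)]\le e^{-\lambda}.$$

*Proof.* Put $\omega=1/(e^2HB)$ and $\gamma_j=(1+1/H)^{2j}$, so $\gamma_j\le e^2$ for $j\le H$. We show that a call with budget $\beta$ and at most $j$ levels below it has $\mathbb Ee^{\omega Y}\le e^{\omega\gamma_j\beta}$. This is clear for terminal calls. Otherwise $\omega\gamma_{j-1}\Sigma\le1/H$. Induction, independence and the bound $e^y\le1+y+y^2$ on $[0,1]$ give
$$\mathbb Ee^{\omega Y}\le\mathbb Ee^{\omega\gamma_{j-1}\Sigma}\le1+(1+1/H)\,\omega\gamma_{j-1}\mathbb E\Sigma\le e^{\omega\gamma_j\beta}.$$
For the first call this is at most $e$. Apply Markov's inequality. ∎

## 3. Robust-Formula

A *formula* is a rooted tree of leaves and gates. Each gate has a digraph with terminals $s,t$, whose arcs are the children of the gate.

- A *path gate* is true if its true arcs contain an $s$-$t$ path.
- A *cut gate* is true if its true arcs meet every $s$-$t$ path.

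AND, OR and the two constants are special path gates. Every leaf has $l$ nonnegative costs, and the *load* of a set $L$ of leaves is $\max_ic_i(L)$. The set *satisfies* the formula if the root is true when exactly these leaves are true.

**Theorem 5.** *Consider a formula with at most $N$ nodes and depth $O(\log N)$, and an integer $2\le\Delta\le N$. A Las Vegas algorithm either reports correctly that no satisfying set has load at most $1$, or finds one of load at most*
$$\alpha=O(\Delta^4\log^{20}N\,\log 2l).$$
*Its expected time is $N^{O((\log_\Delta N)^2)}$ times a polynomial in the input size.*

A path can be split by conditioning on a middle arc, but a cut has no such arc. We instead grow balls around vertices on the source side and pass a thin shell of each ball to a subproblem. The subproblem does the same from the sink side. Conditioning on two consecutive centers gives an event whose probability is comparable to the thickness of the shell. This keeps the cost of every subproblem bounded.

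We use the parameters
$$r=\lceil\log_\Delta N\rceil+1,\qquad H=(\text{depth}+1)(r+1),\qquad\varepsilon=\frac1{10H},$$
$$\Lambda=\lceil\varepsilon^{-1}\ln(2N/\varepsilon)\rceil,\qquad\Gamma=\Delta\Lambda/\varepsilon,\qquad B=2\Delta\Lambda\Gamma^3.$$

### 3.1 Relaxation and Recursion

Each node $g$ has a variable $\xi_g$, which says that $g$ is used. Let $C_{i,g}=\sum_vc_i(v)\xi_v$, summed over the leaves $v$ in the subtree of $g$. We require $\xi_{\rm root}=1$, $C_{i,\rm root}\le1$ for all $i$, and $\xi_e\le\xi_g$ for every child $e$ of $g$.

A cut gate $g$ has a variable $z_v$ for each vertex, with
$$z_s=0,\qquad z_t=\xi_g,\qquad z_q-z_p\le\xi_e\quad\text{for each arc }e=(p,q).$$

In a path gate $g$ we add a free *idle loop* at every vertex. For $1\le j\le N$, the variable $\eta_{j,e}$ says that step $j$ of a walk uses $e$. We require:

- $\sum_e\eta_{j,e}=\xi_g$ for every step $j$;
- $\eta_{j,e}+\eta_{j+1,e'}\le1$ unless $e'$ starts where $e$ ends;
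- $\eta_{1,e}=0$ unless $e$ starts at $s$, and $\eta_{N,e}=0$ unless $e$ ends at $t$;
- $\sum_j\eta_{j,e}\le\xi_e$ for every arc $e$ other than an idle loop.

A satisfying set of load at most $1$ gives a feasible $0/1$ point. Working down from the root, use a simple true path in each used path gate. In each used cut gate, use the arcs leaving the set reachable from $s$ along false arcs. All variables of unused gates are zero.

We compute a solution $\mu$ of level $O(r^2)$, and report failure if there is none.

A *node call* $(g,\Omega_g)$ has an event $\Omega_g=\Omega^\circ\xi_g$ with $\mu(\Omega_g)>0$, and must make $g$ true. The first call is $(\text{root},\xi_{\rm root})$. A call at a leaf selects that leaf. A call at a gate starts an inner recursion, described below, which *buys* some children. A purchase of $e$ comes with an event $\Omega'$ of positive measure that has $\Omega_g$ and $\xi_e$ as factors.

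Call $e$ *heavy* if its subtree has more than a $1/\Delta$ fraction of the nodes in the subtree of $g$, and *light* otherwise. Buying a light child starts the call $(e,\Omega')$. Buying a heavy child starts $(e,\Omega^\circ\xi_e)$, which forgets the conditioning done inside $g$.

For the analysis, fix a scenario $i$ and drop it from the notation. The algorithm does not depend on this choice. The budget of a node call is $\mu(\Omega_gC_g)/\mu(\Omega_g)\le1$. At a leaf this is exactly its cost.

Inside a gate, put $\tilde C_e=C_e$ for light $e$. For heavy $e$, let $\tilde C_e$ be the constant $\mu(\Omega^\circ\xi_eC_e)/\mu(\Omega^\circ\xi_e)\le1$, or zero if the denominator vanishes. In both cases a purchase with event $\Omega'$ starts a call of budget $\mu(\Omega'\tilde C_e)/\mu(\Omega')$. By (2), and because fewer than $\Delta$ children are heavy,
$$\sum_e\mu(\Omega_g\xi_e\tilde C_e)\le\mu(\Omega_gC_g),\qquad\sum_e\mu(\Omega\tilde C_e)\le2\Delta\,\mu(\Omega)\ \text{ for every event }\Omega.\tag{3}$$

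### 3.2 Rounding Path Gates

An *interval call* has an event $\Omega$ and an interval $I$ of steps. With $\tilde C_e=0$ for idle loops, its budget is
$$\sum_{j\in I}\sum_e\mu(\Omega\eta_{j,e}\tilde C_e)/\mu(\Omega).$$
This is at most $2\Delta$ by (3). The first interval call has event $\Omega_g$ and all $N$ steps. Again by (3), its budget is at most that of the node call.

The call marks $\min(\Delta,|I|)$ steps, so that each remaining gap has at most $|I|/\Delta$ steps. It draws arcs for the marked steps from left to right as a Markov chain. Step $j$ receives $e$ with probability $\mu(\Omega\eta_{j,e})/\mu(\Omega)$. Consecutive marked steps $j,j'$ receive $e,e'$ with probability $\mu(\Omega\eta_{j,e}\eta_{j',e'})/\mu(\Omega)$. These distributions are consistent because $\Omega$ has the factor $\xi_g$.

Each drawn arc other than an idle loop is bought with event $\Omega\eta_{j,e}\xi_e$. Each nonempty gap becomes an interval call, whose event is $\Omega$ times the drawn variables $\eta$ of its marked neighbors.

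Every new event is drawn with its conditional probability, using (2) for purchases. So the expected sum of the new budgets is at most the old budget. The sum is always at most $(2\Delta+1)2\Delta\le B$.

The arcs drawn for steps $j$ and $j+1$ occur together in an event of positive measure, so the second starts where the first ends. Likewise the first arc starts at $s$ and the last ends at $t$. Hence the bought arcs contain an $s$-$t$ path.

### 3.3 Rounding Cut Gates

A *cut call* has an event $\Omega$, a level $\theta$, a width $W>0$, and a digraph $F$ whose arcs we call *segments*. Each segment $\sigma=(p,q)$ comes from an arc $e(\sigma)$ of the gate, and different segments come from different arcs. Each endpoint $v$ carries a $0/1$ function $z_v$, and each segment carries a product $\chi_\sigma$ of formal coins. We maintain
$$z_q-z_p=\chi_\sigma\,\big(z_{{\rm head}\,e(\sigma)}-z_{{\rm tail}\,e(\sigma)}\big),\tag{4}$$
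where the right side refers to the gate's original variables. For all endpoints $v$ we also maintain
$$\theta\le\mu(\Omega z_v)\le\theta+W,\qquad\mu(\Omega(1-z_v))\le\Gamma W,\qquad\mu(\Omega)\le\Gamma^2W.\tag{5}$$

A *source* is a vertex with $\mu(\Omega z_v)=\theta$, and a *sink* is one with $\mu(\Omega z_v)=\theta+W$. For every source-sink path, the call must buy the underlying arc of one of its segments.

Put $\xi_\sigma=\chi_\sigma\xi_{e(\sigma)}$ and $m_\sigma=\mu(\Omega\xi_\sigma\tilde C_{e(\sigma)})$. The budget of the call is $\beta=\sum_\sigma m_\sigma/W$. By (3) and (5), $\beta\le2\Delta\Gamma^2$.

The first cut call has $\Omega=\Omega_g$, $\theta=0$, $W=\mu(\Omega_g)$, and all arcs of the gate with $\chi_\sigma=1$. Here $s$ is a source and $t$ is a sink. By (3) its budget is at most that of the node call.

A call without sources does nothing. Any other call proceeds as follows.

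1. For each source $a$, put $\Omega_a=\Omega(1-z_a)$ and draw $X_a$ as in Lemma 3. Define
$$h_a(v)=\frac{\Gamma}{W}\,\mu(\Omega_az_v)-X_a,\qquad h(v)=\min_ah_a(v).$$
Let $\nu(v)$ count the sources with $h_a(v)<h(v)+1$. Independently draw $R$ uniformly from $\{0,\dots,\Gamma-\Lambda-1\}$.

2. *Assign* $\sigma=(p,q)$ to every source $a$ such that
$$h_a(p)<h(p)+1,\qquad h_a(p)<R+1,\qquad h_a(q)>R.$$
The assignment is *spanning* if $h_a(p)\le R$ and $h_a(q)\ge R+1$. If $h_a(p)<h_a(q)$, let $\tau_{a,\sigma}$ be the fraction of $[h_a(p),h_a(q)]$ that lies in $[R,R+1]$. Otherwise let $\tau_{a,\sigma}=1$.

3. Accept the draw if all $X_a\le\Lambda$, all $\nu(v)\le\Lambda$, and at most $|F|/\Delta$ assignments are non-spanning. Otherwise draw again.

4. For each spanning assignment, buy $e(\sigma)$ with event $\Omega_a\xi_\sigma$.

5. Let $F_a$ consist of the other segments assigned to $a$. Each has at most one endpoint whose value $h_a$ lies outside $[R,R+1]$. Clip that end, using a fresh formal coin $\chi$ of mean $\tau_{a,\sigma}$:
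   - If $h_a(p)<R$, replace $p$ by a new vertex with function $\chi z_p+(1-\chi)z_q$.
   - If $h_a(q)>R+1$, replace $q$ by a new vertex with function $\chi z_q+(1-\chi)z_p$.

   In either case multiply $\chi_\sigma$ by $\chi$. The new vertex has $h_a=R$ or $h_a=R+1$, respectively.

6. For each nonempty $F_a$, reverse all segments and replace every $z_v$ by $1-z_v$. Start a cut call with event $\Omega_a$ and width $W/\Gamma$. Choose its level so that $h_a=R+1$ corresponds to a source and $h_a=R$ to a sink.

**Lemma 6.** *A draw is accepted with probability at least $1-3\varepsilon$. The subcalls satisfy (4) and (5). The purchases of the call and its descendants meet every source-sink path. The budgets satisfy the hypotheses of Lemma 4.*

*Proof.* **Acceptance.** There are at most $2N$ vertices, and $\varepsilon^\Lambda\le(1-\varepsilon)^\Lambda\le\varepsilon/(2N)$. So each of the first two conditions fails with probability at most $\varepsilon$, using Lemma 3 for the second.

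A non-spanning assignment has an endpoint with $h_a\in(R,R+1)$. For fixed shifts, segment and source, this happens for at most two values of $R$. Since $\Gamma-\Lambda\ge(1-\varepsilon)\Gamma$, the expected number of such assignments is at most
$$\frac{2|F|}{(1-\varepsilon)^2\Gamma}\le\frac{\varepsilon|F|}{\Delta}.$$
By Markov's inequality the third condition fails with probability at most $\varepsilon$.

**Invariants.** Clipping multiplies $z_q-z_p$ by $\chi$, and reversal together with complementation leaves it unchanged. This gives (4).

All vertices of $F_a$ have $h_a\in[R,R+1]$, which gives the first part of (5). Before complementation they satisfy
$$\mu(\Omega_az_v)\le(R+1+\Lambda)W/\Gamma\le W,$$
which is the second part for the new width. The third part is $\mu(\Omega_a)\le\Gamma W$. It follows from the second part for the current call, applied to $a$.

**Correctness.** A source $a$ has $\Omega_az_a=0$, so $h(a)\le0\le R$. Since $(1-z_a)z_v\ge z_v-z_a$, a sink $v$ has $h_a(v)\ge\Gamma-\Lambda\ge R+1$ for every $a$.

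On a source-sink path, let $v_0$ be the last vertex with $h(v_0)\le R$, and let $a$ attain the minimum there. Let $v_1$ be the first later vertex with $h_a(v_1)\ge R+1$. Every vertex strictly between them has $R<h\le h_a<R+1$. So all segments from $v_0$ to $v_1$ are assigned to $a$.

If there is only one such segment, it is spanning and is bought. Otherwise these segments become a source-sink path of the subcall for $a$, and we apply induction on $|F|$.

**Budgets.** We claim that an assignment of $\sigma$ to $a$ contributes at most $\tau_{a,\sigma}\Gamma m_\sigma/W$ to the new budgets. For a non-spanning assignment this holds because $\Omega_a\le\Omega$ and the coin is fresh. For a spanning one, (4) and the gate's constraints give
$$\mu(\Omega_a\xi_\sigma)\ge\mu(\Omega_a(z_q-z_p))=\frac{W}{\Gamma\tau_{a,\sigma}}>0.$$
The purchase has budget at most $m_\sigma/\mu(\Omega_a\xi_\sigma)$, so the claim follows.

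An accepted draw therefore has $\Sigma\le\Lambda\Gamma\beta\le B$.

For the expectation, fix the shifts, $\sigma=(p,q)$ and $a$. The numbers $\tau_{a,\sigma}$ sum to at most $1$ over the values of $R$ for which $\sigma$ is assigned to $a$. Only $\nu(p)$ sources can receive $\sigma$. Conditioning on acceptance thus gives
$$\mathbb E\Sigma\le\frac1{1-3\varepsilon}\cdot\frac{\Gamma}{\Gamma-\Lambda}\cdot\frac{\beta}{1-\varepsilon}\le\frac{\beta}{1-5\varepsilon}\le\Big(1+\frac1H\Big)\beta.\qquad∎$$

### 3.4 Analysis of the Algorithm

We now prove Theorem 5.

*Proof.* By induction from the leaves, every node call makes its node true. Inside a gate, intervals and segment sets shrink by a factor $\Delta$, so calls nest at most $r$ deep. The whole recursion has depth at most $H$.

Apply Lemma 4 with $\lambda=\ln2l$ and take a union bound over the scenarios. With probability at least $1/2$, the load is at most $\alpha=e^2HB(1+\ln2l)$. We repeat the rounding until this holds. The stated bound on $\alpha$ follows from $H=O(\log^2N)$, $\Lambda=O(\log^3N)$ and $\Gamma=O(\Delta\log^5N)$.

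Each function $z_v$ involves at most two variables and $r$ coins. An event therefore gains $O(r)$ variables inside one gate. They are forgotten at heavy children, and a root-leaf path has at most $r$ light children. So every junta used above involves $O(r^2)$ variables and $O(r^3)$ coins, which justifies the level of $\mu$.

The linear program and each evaluation of $\mu$ fit in the stated time. So does exact arithmetic: bit lengths grow by a factor $r^{O(1)}$ at each of $O(r^2)$ retained levels.

Finally, the implementation skips any node that has already been called. This preserves correctness and only removes branches from the recursion we analyzed. It leaves polynomially many calls. ∎

## 4. Robust-Min

### 4.1 Hardness of Robust-Min

Paths, assignments and $s$-$t$ cuts have TU formulations. Hence Robust-Min under TU constraints has no polynomial-time $\log^{1-\delta}l$-approximation unless NP has quasi-polynomial algorithms (Kasperski and Zieliński, 2009). Carlson, Makarychev and Mosenzon (2026) prove nearly $\log^2 n$ hardness for paths. So logarithmic factors in Theorem 1 are unavoidable, although its exponents are far from these bounds.

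### 4.2 Formulas for Circuits

A TU matrix with $n$ columns has $O(n^2)$ distinct rows, so we may assume that $A$ has $O(n^2)$ rows. Let $M$ be the matroid of $[A\ I]$, and call its elements *original*. Apply Theorem 2, and call the shared elements *connectors*.

Extend each piece $M_u$ by a basis $D_u$ of new *dummy* elements.

- For a graphic piece, choose a connected graph that represents it, and join one fixed vertex to all others.
- For any other piece, add parallel copies of a basis.

The type and rank of the piece do not change. From now on $E_u$ includes $D_u$.

Glue the pieces without deleting the connectors. That is, take the binary matroid on $\bigcup_uE_u$ whose cycle space is the sum of their cycle spaces. This matroid is regular, because it is a 1-, 2- and 3-sum of regular matroids once each connector is duplicated in one of its pieces. It restricts to $M$ on the original elements, and to $M_u$ on $E_u$.

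By (F4) it has a TU representation $(a_e)$ whose kernel on the original elements is $\ker[A\ I]$. Also by (F4), the kernel on a graphic piece is the space of circulations of a digraph. The kernel on a cographic piece is the space of *tensions* $\pi(\text{head})-\pi(\text{tail})$ of a digraph.

For a tree edge with connector set $Z$, the cycle spaces of the two sides meet exactly in the cycles inside $Z$. Counting dimensions shows that
$$\text{the column spans of the two sides intersect in }\operatorname{span}(Z).\tag{6}$$

For a subtree $Q$, let $E(Q)$ be the set of elements that lie in exactly one piece of $Q$. Given $u\in Q$, let $Q_j$ be the components of $Q-u$, and let $Z_j$ be the connectors between $u$ and $Q_j$.

**Lemma 7.** *Let $\gamma$ be a circuit on $E(Q)$ that is not contained in any $E(Q_j)$. Each nonempty part $\gamma_j=\gamma\cap E(Q_j)$ sums to a move $m_j$ on $Z_j$, and $\gamma_j\cup\{-m_j\}$ is a circuit. Replacing every such $\gamma_j$ by $m_j$ gives a circuit on $E_u$, which we call the trace of $\gamma$.*

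*Proof.* Both $\gamma_j$ and $\gamma\setminus\gamma_j$ are nonempty and independent. The sum $w$ of $\gamma_j$ is therefore nonzero, and it lies in $\operatorname{span}(Z_j)$ by (6). The spans of the two parts meet only in the line through $w$. Since $Z_j$ has rank at most two, the span of at least one part $I$ meets $\operatorname{span}(Z_j)$ in exactly that line.

For any basis $Z'$ of $Z_j$, the set $I\cup Z'$ then has a unique dependency up to scaling. By (F2), $w$ has coordinates in $\{0,\pm1\}$ in every such basis.

If $|Z_j|=1$, it follows that $w$ is a move. Otherwise choose signs so that the three columns satisfy $a_1+a_2+a_3=0$. The only candidates for $w$ that are not moves are $\pm(a_1-a_2)=\pm(2a_1+a_3)$, and the coefficient $2$ excludes them.

Thus $w$ is a move $m_j$. By independence, both $\gamma_j\cup\{-m_j\}$ and $(\gamma\setminus\gamma_j)\cup\{m_j\}$ are circuits. Repeat the argument for each $j$. ∎

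Now fix a set of *available* moves, none of them on a connector internal to $Q$.

**Lemma 8.** *Let $P$ consist of one or two moves on distinct elements of $E(Q)$. One can construct a formula $\Phi(Q,P)$ of size $n^{O(1)}$ and depth $O(\log n)$. Its leaves are labeled by available moves on the other elements of $E(Q)$, and it has two properties.*

- *(Soundness) The labels of any satisfying set generate a cone containing $-\sum P$.*
- *(Completeness) Let $\gamma\supseteq P$ be a circuit on $E(Q)$ whose other moves are available. Then some satisfying set has at most one leaf for each move of $\gamma\setminus P$, and no other leaves.*

*Proof.* First consider a single piece, with one input for each move on an element outside $P$.

- *Graphic.* Moves are arcs, and circuits are directed cycles. If $P=\{m\}$, use a path gate from the head of $m$ to its tail. If $P=\{m,m'\}$, take the AND of two path gates, each from the head of one move to the tail of the other.
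- *Cographic.* Moves are arcs, and a circuit is the set of arcs leaving a vertex set. Use a cut gate in which the tails of $P$ are merged into $s$ and the heads into $t$. If a vertex is both a tail and a head, use the constant false. For soundness, let $\pi=0$ on the vertices reachable from $s$ along false arcs, and $\pi=1$ elsewhere. Its tension consists of $P$ and true moves.
- *$R_{10}$.* The moves give at most 20 distinct vectors. Take the OR over all sets of these vectors with sum $-\sum P$, then the AND over the vectors in the set, then the OR over the inputs equal to that vector. Completeness holds because the moves of $\gamma\setminus P$ are independent, hence distinct as vectors.

Each construction has both properties and constant depth, and uses each input $O(1)$ times.

For a general subtree, choose a piece $u$. If $|P|=1$, let $u$ be a centroid of $Q$. If $|P|=2$, consider the tree path between the pieces containing $P$, and let $u$ be its node closest to a centroid. No component $Q_j$ contains both moves.

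For each $m\in P$ lying in a component $Q_j$, guess a move $\bar m$ on $Z_j$. For $m$ in $u$, put $\bar m=m$. Take the OR, over all guesses, of the AND of the following formulas:

- $\Phi(Q_j,\{m,-\bar m\})$, for each $m\in P$ lying in a component $Q_j$;
- the single-piece formula for $u$ and $\{\bar m:m\in P\}$.

In the latter, the input for an available move is a leaf. The input for a move $m'$ on $Z_j$ is $\Phi(Q_j,\{-m'\})$, provided $Q_j$ contains no move of $P$. All other inputs are false. If $P=\{m\}$ and $m$ lies in $Q_j$, we add $\Phi(Q_j,P)$ as one more alternative.

Soundness follows by substituting and adding the conic combinations given by the subformulas. Completeness follows from Lemma 7, with the extra alternative covering circuits inside one component.

A component that does not contain the centroid has at most half the pieces. A component that does contain it holds no move of $P$, so its own step is made at a centroid. Thus the number of pieces halves within every two steps. Each step adds constant depth and makes $O(1)$ subformulas per component. This gives the bounds on size and depth. ∎

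When $P=\{m\}$, soundness and (F3) show that the labels of a satisfying set contain the remaining moves of a circuit through $m$.

### 4.3 The Repair Algorithm

We now prove Theorem 1.

*Proof.* Minimizing $\sum_ic_i$ gives a feasible point $x^0$ whose load is between OPT and $l\cdot\text{OPT}$. If its load is zero we are done. Otherwise we try $O(\log 2l)$ scalings of the costs and keep the best result. So assume that $1/2<\text{OPT}\le1$.

Write a solution, including its slacks, as its difference $y$ from $x^0$. Feasibility then means $\sum_ey_ea_e=0$, together with integer bounds on the original coordinates. We may take these bounds in $[-n,n]$. For $S\subseteq V$, say that $y$ is *$S$-supported* if $x^0_v+y_v=0$ for all its coordinates $v\in V\setminus S$.

Let $U$ be $n$ times the number of original elements. A *$Q$-solution* is an integer kernel vector on $E(Q)$ such that:

- the original elements obey their bounds;
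- the connectors lie in $[-U,U]$;
- the dummies are zero.

An optimum $y^*$ gives a $Q$-solution $y^*_Q$ with the same values on the original elements of $Q$. Indeed, by (6), the part of $y^*$ beyond a tree edge leaving $Q$ sums to a vector in the span of that edge's connectors. By (F2), its coordinates in a basis of those connectors are integers of absolute value at most $\|y^*\|_1\le U$.

**Phases.** Decompose $T$ recursively at centroids. We process the $O(\log n)$ levels from the bottom up, while growing a set $S$ that starts empty. After a level has been processed, each of its subtrees $Q$ has an $S$-supported $Q$-solution. The final $T$-solution is a feasible subset of $S$.

Consider a subtree $Q$ with centroid $u$. Keep the solutions of the components $Q_j$ outside $Z_j$. Put the original elements of $u$ at their lower bounds, and its remaining connectors at zero. The resulting sum of columns lies in the span of $E_u$. By (F2) it can be cancelled by integer values on $D_u$ of size $n^{O(1)}$.

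This gives an $S$-supported vector $y$ that meets every requirement of a $Q$-solution except on $D_u$. Call $\sum_{e\in D_u}|y_e|$ its *defect*. We reduce the defects of all subtrees of the level simultaneously, in rounds.

**Costs for one round.** Give each move on $E(Q)$ a *capacity*.

- For an original element or connector, it is the distance from $y_e$ to the bound in that direction.
- For $e\in D_u$, the move toward zero has capacity $|y_e|$.
- All other dummy moves have capacity zero.

A move is available if its capacity is positive. A leaf labeled by the upward move of $v\in V$ costs $c_i(v)$ in scenario $i$, and other leaves cost nothing there. We also add one scenario for each available move. In it, a leaf with that label costs the reciprocal of the move's capacity.

By (F3), $y^*_Q-y$ is a sum of $n^{O(1)}$ circuits that agree with it in sign. Call them the *reference circuits*. They respect all capacities, and they use each available move on $D_u$ exactly to capacity. They raise only elements of $V$ that belong to the optimum. Over all subtrees of the level, their total cost is therefore at most $1$ in every scenario.

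We now construct a formula for $Q$, according to the type of $u$.

**Case I: $u$ is graphic or of type $R_{10}$.** For each $e\in D_u$, take $|y_e|$ copies of $\Phi(Q,\{m_e\})$, where $m_e$ is the move toward zero. The formula is the AND of all these copies.

A circuit contains at most five elements of $D_u$. For $R_{10}$ this is clear. In a graphic piece, the trace is a cycle and all dummies meet one vertex, so there are at most two. Satisfying the copies with the reference circuits therefore uses each reference circuit at most five times.

Conversely, a satisfying set supplies a circuit through $m_e$ in every copy. Let $w$ be the sum of these circuits.

**Case II: $u$ is cographic.** We seek an integer potential $\pi$ whose tension on each $e\in D_u$ is $-y_e$. The traces of the reference circuits sum to such a tension; reference circuits inside one $Q_j$ are ignored. So we may require $0\le\pi\le L$ for some $L=n^{O(1)}$.

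We use one cut gate, with a vertex $(v,k)$ representing the statement $\pi(v)\ge k$. Identify $(v,k)$ with $t$ for $k\le0$, and with $s$ for $k>L$. The arcs are as follows.

- False arcs $(v,k)\to(v,k+1)$ ensure that a cut encodes a potential.
- False arcs $(p,k)\to(q,k+d)$, for $1\le k\le L+1$, enforce $\pi(q)-\pi(p)\le d$. Two such families prescribe the tension of each dummy.
- Each non-dummy move $m$ from $p$ to $q$ gives arcs $(p,k)\to(q,k)$ for $1\le k\le L$. Each of these carries its own copy of an input. The input is a leaf if $m$ is available, $\Phi(Q_j,\{-m\})$ if $m$ lies on $Z_j$, and false otherwise.

A potential cuts exactly $\max(0,\pi(q)-\pi(p))$ of the arcs for $m$. For the reference potential, at least that many traces contain $m$. By Lemmas 7 and 8 we can satisfy all the cut arcs while using each part of each reference circuit at most once.

Conversely, given a satisfying set, the vertices reachable from $s$ along false arcs encode a potential with the prescribed tensions, and all arcs it cuts are true. Replace each unit of its tension on an internal connector by the rest of a circuit supplied by the corresponding input. This gives a kernel vector $w$ on $E(Q)$.

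**Progress.** Take the AND of the formulas of all subtrees of the level. It has polynomial size, logarithmic depth, $l+n^{O(1)}$ scenarios, and a satisfying set of load at most $5$. After dividing the costs by $5$, Theorem 5 finds a satisfying set of load at most $5\alpha$, where
$$\alpha=O(\Delta^4\log^{20}n\,\log(nl)).$$
Add to $S$ every $v\in V$ whose upward move labels a selected leaf. Each $c_i(S)$ grows by at most $5\alpha$.

In both cases, $w$ uses only available moves, and it moves each $e\in D_u$ at least $|y_e|$ units in the direction of zero. By the extra scenarios, it uses each move at most $6\alpha$ times its capacity. Here the leaves account for $5\alpha$ times the capacity, and the prescribed dummy moves for the capacity once more.

Hence $y+w/(6\alpha)$ respects all bounds and is $S$-supported. Each dummy coordinate lies between $0$ and $y_e$, and the defect has shrunk by a factor of at least $1-1/(6\alpha)$. These conditions on the coordinates define an integer box on which the defect is linear. By (F1), linear programming finds an integer kernel vector in the box whose defect is no larger. This is the new $y$.

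After $O(\alpha\log n)$ rounds, every defect is below one and hence zero. Over all levels, the load of $S$ is $O(\alpha^2\log^2n)$, which is the claimed factor. There are polynomially many rounds, so Theorem 5 gives the running time. ∎

## 5. Robust-SubMin, Integer Programs and Regret

All three results below hold within the running time of Theorem 1.

**Corollary 9.** *Under TU constraints, Robust-SubMin with functions of curvature at most $\kappa$ has a $\rho\,K(n,\kappa)$-approximation.*

*Proof.* Apply Theorem 1 to $c_i(X)=\sum_{j\in X}f_i(j)$ and use (1). This is the first step of Iyer's majorization-minimization algorithm. ∎

**Corollary 10.** *Let $A$ be TU, $b$ integral and $c_i\ge0$. Then minimizing $\max_ic_i^\top x$ over $\{x\in\mathbb Z^n_{\ge0}:Ax\le b\}$ has an $O(\rho)$-approximation.*

*Proof.* Scale as before, so that an optimum $x^*$ has load in $(1/2,1]$. Compute a fractional feasible point $\hat x$ of load at most $1$. Call a variable *expensive* if one of its costs exceeds $1/n$. On such a variable, both points are at most $n$.

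Decompose $x^*-\hat x$, including slacks, by (F3). Add to $\hat x$ only the terms whose circuits meet an expensive variable. Their coefficients sum to at most $n^2$. The resulting point is feasible and equals $x^*$ on the expensive variables. It lies coordinatewise between $\hat x$ and $x^*$, so its load is at most $2$.

By (F1) we can round its coordinates up or down while staying feasible. This gives an integer solution of load at most $3$ within distance $n^2+1$ of $\hat x$ in every coordinate.

Now write each $x_v$ as $\max(0,\lfloor\hat x_v\rfloor-n^2-1)$ plus a sum of $2n^2+3$ binary variables. Repeating columns preserves total unimodularity. The fixed part has load at most $1$, and the binary instance has optimum at most $3$. Apply Theorem 1. ∎

**Corollary 11.** *For the same systems, let the costs have arbitrary signs, and suppose each $o_i=\min_xc_i^\top x$ is finite. Then minimizing the regret $\max_i(c_i^\top x-o_i)$ has an $O(\rho)$-approximation.*

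*Proof.* By integrality and linear programming duality, there is $\lambda_i\ge0$ with $c_i+A^\top\lambda_i\ge0$ and
$$c_i^\top x-o_i=(c_i+A^\top\lambda_i)^\top x+\lambda_i^\top(b-Ax).$$
So each regret is a nonnegative linear cost on the variables and slacks. Apply Corollary 10. ∎

## 6. Conclusions

Total unimodularity is enough to approximate min-max and min-max regret objectives with only polylogarithmic dependence on the number of scenarios. The same holds for submodular costs of curvature bounded away from one.

Three questions are not settled here. The first is whether a polylogarithmic factor can be achieved in polynomial time for all TU systems; we obtain only $O(n^\delta\log^2 2l)$ in that time. The second is the correct power of the logarithm. The third is how far the result extends to integral polytopes that are not described by TU systems, where Seymour's theorem is unavailable.
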